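# A Dichotomy for the Residual of Koopman Bilinear Models of Analytic Accessible Systems on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional Koopman bilinear models usually carry a residual, which dictionary learning tries to reduce. This paper determines when the residual can stay bounded as the dictionary grows. We treat real-analytic accessible control-affine systems on closed manifolds, and we measure the residual of the Koopman generators in mean square over an $L^2$-orthonormal dictionary. First, if no nonzero costate stays bounded under the flows of the system, then the residual of every large dictionary is at least a positive power of its dimension. One hyperbolic equilibrium suffices for this. Next, if a nonzero bounded costate exists, we construct arbitrarily large dictionaries with bounded residual. Finally, on the circle, on even-dimensional spheres and on surfaces of nonzero Euler characteristic, such dictionaries exist only when there is an exact Koopman bilinear embedding.

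**Index Terms:** Koopman Operator, Bilinearization, Lie Algebra, Approximation Error

## I. Introduction

Koopman methods lift a control-affine system

$$\dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in M, \tag{1}$$

through a dictionary $z=\Psi(x)\in\mathbb C^N$ to a model

$$\dot z=A_0z+\sum_{j=1}^m u_jA_jz+r_\Psi(x,u). \tag{2}$$

Katayama and Susuki [1] showed that an embedding with $r_\Psi=0$ requires $\operatorname{Lie}(X_0,\dots,X_m)$ to be finite-dimensional. They suggested that such embeddings are nongeneric and proposed a quantitative theory of $r_\Psi$ as future work. Obstructions to exact linear models appear in [2]–[4].

Our objective is to decide how small $r_\Psi$ can be when the dictionary is chosen freely. Existing error analyses mostly fix a dictionary or a class of dictionaries; see the survey [5]. Invariance proximity [6] quantifies the defect of a given subspace, and enlarging a subspace can increase it [7, Example 1]. A projection floor for a fixed shared dictionary is given in [8]. We know of no earlier lower bound on the residual that grows with $N$ and holds for all dictionaries.

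We assume that $M$ is a closed manifold and that (1) is real-analytic and accessible. The residual is measured in mean square over an orthonormal dictionary. The answer depends on the *bounded costates*, that is, the covectors that remain bounded under all compositions of the flows. The contributions are as follows:

1. An exact embedding exists if and only if every costate is bounded (Proposition 1).
2. If no nonzero costate is bounded, the residual of every dictionary diverges at least polynomially in $N$ (Theorem 1).
3. Otherwise, there are arbitrarily large dictionaries with bounded residual (Theorem 2).
4. Divergence follows from one hyperbolic equilibrium. For $m\ge1$, it also holds on an open dense set of smooth systems (Corollary 2).

Several ideas in the proofs are classical. The link between almost invariant projections and invariant means is due to Connes and Bekka [9]. Lafleche [10] proved that projections on $L^2(\mathbb R^n)$ have limited semiclassical regularity in position and momentum, which is the closest analytic precedent for Theorem 1. We also use Hörmander's commutator flows [11] and an argument on measures in the style of Furstenberg [12]. Theorem 2 uses Kostant's prequantization [13] and the spectral gap of Guillemin and Uribe [14].

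Section II fixes the setting, Section III states the results, Section IV gives examples, and Section V concludes. The appendices contain the proofs.

## II. Preliminaries

### A. Control-affine systems and costates

Let $M$ be a compact connected real-analytic manifold without boundary, of dimension $n\ge1$. Let $\mu$ be a smooth positive density on $M$. As in [1], put $\mathfrak Y=\operatorname{Lie}(X_0,\dots,X_m)$, and let $\mathfrak Y^{(k)}$ be the span of the brackets of length at most $k$. Unless stated otherwise, we assume:

**(H)** The $X_j$ are real-analytic, and $\{Y(x):Y\in\mathfrak Y\}=T_xM$ for every $x\in M$.

Let $G$ be the group generated by the forward and backward flows $\Phi_j^t$ of the $X_j$. It is transitive by the Chow–Rashevskii theorem. It acts on costates $\xi\in T_x^*M$ by $g\xi=\xi\circ dg(x)^{-1}$.

A vector field $Y$ lifts to the field $\tilde Y$ on $T^*M$ given by $\dot x=Y(x)$, $\dot\xi=-\xi\,DY(x)$. The functions $p_Y(\xi)=\xi(Y(x))$ satisfy

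$$\tilde Yp_{Y'}=p_{[Y,Y']}. \tag{3}$$

**Definition 1.** A costate $\xi$ is *bounded* if $\sup_{g\in G}|g\xi|<\infty$. The set of bounded costates is denoted by $V$.

### B. Dictionaries and residuals

A *dictionary* is a subspace $\mathcal F\subset C^\infty(M;\mathbb C)$ of finite dimension $N$. Let $\Psi$ be an $L^2(\mu)$-orthonormal basis of $\mathcal F$, and let $P$ be the orthogonal projection onto $\mathcal F$.

**Definition 2.** The *residual* $\varepsilon(\mathcal F)$ is given by

$$\varepsilon(\mathcal F)^2=\frac1N\sum_{j=0}^m\min_{A_j}\int_M|L_{X_j}\Psi-A_j\Psi|^2d\mu=\frac1N\sum_{j=0}^m\|(I-P)L_{X_j}P\|_{\rm HS}^2 .$$

This is the infinite-data least-squares loss of (2) per observable. It vanishes exactly when $\mathcal F$ is a common Koopman invariant subspace (KIS). A *Koopman bilinear embedding* is a common KIS whose basis embeds $M$ [1].

Orthonormality prevents the loss from being reduced by rescaling. For an arbitrary basis with Gram matrix $\mathsf G$, the total loss divided by $\int|\Psi|^2d\mu$ is at least $\varepsilon(\mathcal F)^2/\operatorname{cond}\mathsf G$.

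Throughout, the constants $c,C>0$ are independent of the dictionary.

## III. Main results: costate conditions for bounded residuals

### A. Problem statement

We say that (1) *admits bounded residuals* if there are dictionaries $\mathcal F_i$ with $\dim\mathcal F_i\to\infty$ and $\sup_i\varepsilon(\mathcal F_i)<\infty$. This is a weak requirement, since the residual need not be small and the dictionaries need not separate states. Any common KIS containing a nonconstant function meets it, because polynomials in its elements give arbitrarily large common KISs.

The problem is to characterize this property and to quantify its failure.

### B. Bounded costates and exact embeddings

**Proposition 1.** *Assume (H).*

1. *$V$ is a smooth subbundle of $T^*M$. It carries a fiber metric, and both $V$ and this metric are invariant under the flow of every $Y\in\mathfrak Y$.*
2. *System (1) admits a Koopman bilinear embedding if and only if $V=T^*M$.*

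*Proof.* See Appendix A. ∎

### C. A necessary condition

**Definition 3.** The *two-point step* is the least $k$ with the following two properties. First, $\mathfrak Y^{(k)}$ spans every tangent space. Second, for each $Y\in\mathfrak Y^{(k+1)}$, the field $(Y(x),Y(y))$ on $M\times M$ is a combination, with smooth coefficients, of the fields $(Y'(x),Y'(y))$ with $Y'\in\mathfrak Y^{(k)}$.

Under (H), this number is finite even when $\dim\mathfrak Y=\infty$ (Lemma 4). If $\mathfrak Y=\mathfrak Y^{(r)}$, then $k\le r$.

**Theorem 1.** *Assume (H), let $k$ be the two-point step, and suppose that $V=0$. Then every dictionary $\mathcal F$ of dimension $N$ satisfies*

$$\varepsilon(\mathcal F)^2\ge cN^{1/(kn)}-C. \tag{4}$$

*Proof.* See Appendix B. ∎

### D. A sufficient condition

**Theorem 2.** *Assume (H). If $V\ne0$, then (1) admits bounded residuals.*

*Proof.* See Appendix C. ∎

The two theorems solve the problem and exclude intermediate rates, such as logarithmic growth of the optimal residual.

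**Corollary 1.** *Under (H), the following are equivalent:*

1. *A nonzero bounded costate exists.*
2. *System (1) admits bounded residuals.*
3. *There are dictionaries $\mathcal F_i$ of dimensions $N_i\to\infty$ with $\varepsilon(\mathcal F_i)^2=o(N_i^{1/(kn)})$.*

**Corollary 2.**

1. *Assume (H). If some $Y\in\mathfrak Y$, for instance the drift, has a hyperbolic equilibrium, then (4) holds.*
2. *Assume (H), and let $M$ be the circle, an even-dimensional sphere, or a surface of nonzero Euler characteristic. Then either a Koopman bilinear embedding exists or (4) holds.*
3. *Let $m\ge1$. For a $C^\infty$-open dense set of smooth systems on $M$, (4) holds with some finite $k$.*

*Proof.* 1) At the equilibrium $x_0$, the flow of $Y$ acts isometrically on $V_{x_0}$. Hyperbolicity forces $V_{x_0}=0$.

2) These cotangent bundles have no proper nonzero subbundle, so $V=T^*M$ or $V=0$.

3) Accessibility holds on an open dense set [15]. Fix $x_0$, and consider the condition that $\mathfrak Y$ realizes every 1-jet of a vector field at $x_0$. It holds, in coordinates centered at $x_0$, for

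$$X_0=\partial_1,\qquad X_1=\sum_{i\ge1}\frac{x_1^{2i}}{(2i)!}W_i,$$

where the $W_i$ list the fields $\partial_a$ and $x_b\partial_a$ with $b\ge2$. Indeed, $\operatorname{ad}_{X_0}^{2i}X_1$ and $\operatorname{ad}_{X_0}^{2i-1}X_1$ have the 1-jets of $W_i$ and $x_1W_i$. The condition therefore holds wherever a certain nonzero polynomial in a finite jet of the system does not vanish, and this set is open and dense.

Under this condition, some $Y\in\mathfrak Y$ has $Y(x_0)=0$ and $DY(x_0)=-I$. By analytic approximation, the systems covered by 1) are dense. Each of them satisfies inequality (5) below for some $s<1/k$. After doubling the $\beta_j$, that inequality persists under small smooth perturbations. The derivation of (4) from (5) does not use analyticity. ∎

In particular, a generic system with $m\ge1$ on a closed manifold has no finite-dimensional common KIS containing a nonconstant function. In this setting, this confirms and quantifies the nongenericity suggested in [1].

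## IV. Examples and discussion

**Example 1.** Consider the phase oscillator $\dot x=1+u_1\cos x+u_2\sin x$ on the circle. Here $\mathfrak Y\cong\mathfrak{sl}_2(\mathbb R)$, $k=1$, and $X_2$ has a hyperbolic equilibrium. Hence $\varepsilon(\mathcal F)^2\ge cN-C$ for every dictionary. For $\mathcal F=\operatorname{span}\{e^{ilx}:0\le l<N\}$, only the last function contributes, and $\varepsilon(\mathcal F)^2=(N-1)^2/(2N)$. The exponent in (4) is therefore attained.

**Example 2.** Let $\alpha$ be the standard contact form on $S^3$, and let $X_0,X_1,X_2$ generate the standard $SU(2)$ action. Let $X_3$ be the $\alpha$-preserving field whose Hamiltonian $\alpha(X_3)$ is a nonzero spherical harmonic of degree two on the Hopf quotient $S^2$. Poisson brackets produce harmonics of unbounded degree, so $\dim\mathfrak Y=\infty$. Nevertheless, $\alpha(x)$ is a bounded costate, and Theorem 2 applies.

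Thus finite-dimensionality of $\mathfrak Y$, the necessary condition for exactness in [1], is neither sufficient nor necessary for bounded residuals.

Both parts of (H) matter. A single vector field always admits bounded residuals, even with a hyperbolic equilibrium. Indeed, $L_{X_0}$ is a bounded perturbation of a skew-adjoint operator, which has arbitrarily many orthonormal approximate eigenvectors. So (4) does not follow merely from the unboundedness of the generators.

For analyticity, take $X_0=\partial_x$ and $X_1=a(x)\partial_x$ on the circle, where the smooth function $a$ has a simple zero and also vanishes on an interval. Then $V=0$. Yet the functions $\chi(x)e^{i\lambda_lx}$, with $\chi$ supported in that interval and widely spaced $\lambda_l$, give bounded residuals.

Finally, (4) concerns the closure of the whole dictionary. It is compatible with the convergence of predictions for a fixed observable [16].

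## V. Conclusion

For analytic accessible systems on closed manifolds, the bundle of bounded costates governs both exact and approximate Koopman bilinearization. It has full rank exactly when an embedding exists, and positive rank exactly when large dictionaries can have bounded mean-square residual. Rank zero forces polynomial divergence. The optimal exponent for $k>1$ and the case of domains with boundary remain open.

## Appendix A: Proof of Proposition 1

1) Fix $x$ and put $\Gamma_x=\{dg(x):g\in G,\ gx=x\}$. By transitivity and Lemma 5, every point of $M$ has a neighborhood with a smooth family $y\mapsto g_y\in G$ such that $g_yx=y$. By compactness, every $g\in G$ factors as $g'g''$, with $g''x=x$ and $g'$ in a fixed $C^1$-compact family. Hence

$$V_x=\{\xi\in T_x^*M:\ \Gamma_x\xi\text{ is bounded}\}.$$

This is a linear subspace, and the group induced on it by $\Gamma_x$ has compact closure $K_x$. Transporting $V_x$ and a $K_x$-invariant inner product by the $g_y$ gives a smooth $G$-invariant bundle and metric. The $\tilde X_j$ are tangent to the unit sphere bundle of $V$, and hence so are their brackets.

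2) If $V=T^*M$, then $G$ preserves a Riemannian metric. The eigenspaces of its Laplacian are common KISs, and finitely many of them embed $M$.

Conversely, $G$ acts on a common KIS $\mathcal F$ and preserves the supremum norm. Since $\mathcal F$ is finite-dimensional, $g\,d\psi(x)=d(\psi\circ g^{-1})(gx)$ is bounded for each $\psi\in\mathcal F$. For an embedding, the real and imaginary parts of the $d\psi(x)$ span $T_x^*M$. ∎

## Appendix B: Proof of Theorem 1

Let $Y_1,\dots,Y_d$ be a basis of $\mathfrak Y^{(k)}$ consisting of right-nested brackets. Put

$$J=(p_{Y_1},\dots,p_{Y_d}):T^*M\to\mathbb R^d,\qquad \mathcal C=J(T^*M)\setminus\{0\}.$$

The map $J$ is linear and injective on each fiber, and we use the norm $|\xi|=|J\xi|$. By Lemma 4, $\tilde X_jJ=v_j\circ J$ for Lipschitz vector fields $v_j$, and $G$ acts on $\mathcal C$.

**Lemma 1.** *Suppose that $V=0$. For all but finitely many $s>0$, there are real functions $\beta_j\in C^\infty(\mathbb R^d\setminus0)$, positively homogeneous of degree $s$, such that*

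$$\sum_{j=0}^m\tilde X_j(\beta_j\circ J)\ge|J|^s\quad\text{on }T^*M\setminus0. \tag{5}$$

*Proof.* Suppose that no such functions exist for a given $s$. We show that $s$ belongs to a fixed finite set.

*Step 1: an invariant measure.* On the compact set $\mathcal C_1=\mathcal C\cap S^{d-1}$, the linear space of functions $\sum_jv_j\cdot\nabla\beta_j$ contains no strictly positive element. By the Hahn–Banach theorem, some probability measure $\nu$ on $\mathcal C_1$ annihilates it.

Let $\hat\nu=\nu\otimes r^{-s-1}dr$ in polar coordinates. For $\varphi\in C_c^\infty(\mathbb R^d\setminus0)$, the choice $\beta_j(\eta)=\int_0^\infty\varphi(r\eta)r^{-s-1}dr$ gives $\int v_j\cdot\nabla\varphi\,d\hat\nu=0$.

Let $\varphi_t$ be the composition of $\varphi$ with the flow of a mollification $v_j^\delta$ of $v_j$. For bounded $t$ and small $\delta$, these functions have uniformly bounded gradients and a common compact support in $\mathbb R^d\setminus0$. Therefore

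$$\frac d{dt}\int\varphi_t\,d\hat\nu=\int(v_j^\delta-v_j)\cdot\nabla\varphi_t\,d\hat\nu\to0\qquad(\delta\to0).$$

So $\hat\nu$ is $G$-invariant. Equivalently,

$$\int F(g\eta)\,d\nu(\eta)=\int F\,d\nu \tag{6}$$

for every $g\in G$ and every Borel function $F\ge0$ on $\mathcal C$ that is homogeneous of degree $s$.

*Step 2: lifting to $M$.* The sets $M_\eta=\{x:\eta\in J(T_x^*M)\}$, $\eta\in\mathcal C_1$, are the nonempty fibers of a compact subanalytic set. They are unchanged when $\eta$ is rescaled, and $M_{g\eta}=gM_\eta$. Choose $q$ such that $\nu\{\dim M_\eta=q\}>0$, and restrict $\nu$ to this invariant set. Then (6) still holds.

At a $q$-dimensional regular point $x\in M_\eta$, let $\xi\in T_x^*M$ be the costate with $J\xi=\eta$. Let $w\in\Lambda^qT_xM$ be the unit tangent $q$-vector of $M_\eta$, defined up to sign. Push $d\mathcal H^q|_{M_\eta}\,d\nu(\eta)$ forward to a measure $\lambda$ on pairs $(\xi,w)$. By Lemma 7(a), $\lambda$ is well defined, finite and nonzero. Let $\bar\lambda$ be its projection to $M$.

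For a Borel set $\Omega\subset M$, apply (6) to $F(\eta)=|\eta|^s\mathcal H^q(M_\eta\cap g\Omega)$. The area formula gives

$$\int_{x\in\Omega}|g\xi|^s\,|gw|\,d\lambda=\bar\lambda(g\Omega). \tag{7}$$

*Step 3: restriction to one fiber.* Take the maps $g_v=g_{\tau,v}$ of Lemma 5, with $\tau$ small and fixed and $|v|\le1$. By (7), $\bar\lambda(\Omega)\le C\bar\lambda(g_v^{-1}\Omega)$. Each map $v\mapsto g_vy$ is a submersion, so averaging over $v$ yields

$$\bar\lambda(\Omega)\le C\int\operatorname{Leb}\{v:g_vy\in\Omega\}\,d\bar\lambda(y)\le C\mu(\Omega).$$

Disintegrate $\lambda=\int\lambda_x\,d\mu(x)$. For each $g$, (7) now gives $\int|g\xi|^s|gw|\,d\lambda_x\le C|\det dg(x)|$ for almost every $x$, with $C$ independent of $g$. Using a countable $C^1$-dense subset of $G$, choose $x$ with $\lambda_x\ne0$ at which this holds for all $g$.

For $A\in\Gamma_x$, put $\rho_1(A)=A^{-\top}$ and $\rho_2(A)=\Lambda^qA/|\det A|$. Then

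$$\sup_{A\in\Gamma_x}\int|\rho_1(A)\xi|^s\,|\rho_2(A)w|\,d\lambda_x<\infty. \tag{8}$$

*Step 4: linear algebra.* Choose subspaces $U_1,U_2$ of minimal total dimension with $\lambda_x(U_1\times U_2)>0$. By minimality, $\int_{U_1\times U_2}|T_1\xi|^s|T_2w|\,d\lambda_x>0$ for all nonzero linear maps $T_i$ on $U_i$. By compactness, this integral is at least $c\|T_1\|^s\|T_2\|$. Thus (8) provides nonzero $\xi,w$ with

$$\sup_{A\in\Gamma_x}|\rho_1(A)\xi|^s\,|\rho_2(A)w|<\infty. \tag{9}$$

Let $\Gamma^0$ be the intersection of $\Gamma_x$ with the Zariski identity component of its Zariski closure. It has finite index in $\Gamma_x$. Let $E_1$ and $E_2$ be the spans of $\rho_1(\Gamma^0)\xi$ and $\rho_2(\Gamma^0)w$.

For nonzero linear maps $T_i$ on $E_i$, Zariski irreducibility gives $B\in\Gamma^0$ with both $T_1\rho_1(B)\xi\ne0$ and $T_2\rho_2(B)w\ne0$. By compactness,

$$\sup_{B\in\Gamma^0}|T_1\rho_1(B)\xi|^s\,|T_2\rho_2(B)w|\ge c\|T_1\|^s\|T_2\|.$$

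Taking $T_i=\rho_i(A)|_{E_i}$ and using (9), we obtain

$$\|\rho_1(A)|_{E_1}\|^s\,\|\rho_2(A)|_{E_2}\|\le C\qquad(A\in\Gamma^0).$$

Multiplying the inequalities for $A$ and $A^{-1}$ shows that both restrictions have bounded condition numbers. Hence $|\rho_i(A)e|\asymp\chi_i(A)|e|$ on $E_i$, where $\chi_i(A)=|\det\rho_i(A)|_{E_i}|^{1/\dim E_i}$. The positive character $\chi_1^s\chi_2$ is bounded, so it equals $1$.

If $\chi_1=1$, then $\xi\in V$ by Appendix A, which is excluded. So $s$ is determined by the pair $(\chi_1,\chi_2)$.

Only finitely many characters can occur as $\chi_i$. Indeed, finitely many distinct positive characters take distinct values at some $A\in\Gamma^0$. The corresponding vectors grow at distinct exponential rates under the powers of $A$, so they are linearly independent. Since the groups $\Gamma_x$ are all conjugate and $0\le q\le n$, the number $s$ lies in a fixed finite set. ∎

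Next, put $D_j=L_{X_j}+\frac12\operatorname{div}_\mu X_j$, and let $U_gf=|\det dg|^{1/2}f\circ g$, with the Jacobian taken relative to $\mu$. The operators $U_g$ are unitary, and $U_{\Phi_j^t}=e^{tD_j}$. Since $D_j$ is skew-adjoint,

$$E:=\sum_j\|[P,D_j]\|_{\rm HS}^2=2\sum_j\|(I-P)D_jP\|_{\rm HS}^2\le CN(\varepsilon(\mathcal F)^2+1). \tag{10}$$

By the Leibniz rule for commutators, $\|[P,U_g]\|_{\rm HS}\le T\sqrt E$ whenever $g$ is a composition of flows with total time $T$.

Fix a linear quantization $\operatorname{Op}$ on $M$ by means of charts, and write $\operatorname{Op}_h(a)=\operatorname{Op}(a(x,h\xi))$.

**Lemma 2.** *For $\beta\in C_c^\infty(\mathbb R^d)$, small $\tau>0$ and $h=\tau^k$,*

$$\|[P,\operatorname{Op}_h(\beta\circ J)]\|_{\rm HS}\le C_\beta\,\tau\sqrt{E+N}.$$

*Proof.* Write $\beta(\eta)=\int\hat\beta(v)e^{iv\cdot\eta}dv$. Take a cutoff $\chi$ with small support that equals $1$ near $0$, and set

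$$Q=\int\chi(\tau v)\hat\beta(v)\,U_{g_{\tau,v}}\,dv.$$

Lemma 5 gives $\|[P,Q]\|_{\rm HS}\le C\tau\sqrt E$. In a chart, $Q$ is the semiclassical operator with symbol

$$a_\tau(x,\xi)=\int\chi(\tau v)\hat\beta(v)\,|\det dg_{\tau,v}(x)|^{1/2}\exp\Big(i\sum_av_a\,\xi\cdot W_a(\tau,\tau v,x)\Big)dv.$$

Because the $Y_a$ span $TM$, the $v$-gradient of the phase has norm at least $c|\xi|$ on the support of the integrand. Each derivative in $(\tau,x,\xi,v)$ costs only polynomial factors in $v$ and $\xi$.

Repeated integration by parts in $v$ therefore shows that $a_\tau$ and $\partial_\tau a_\tau$, with all their $x$-derivatives, are uniformly Schwartz in $\xi$. Since $a_0=\beta\circ J$, Schur's test gives $\|Q-\operatorname{Op}_h(\beta\circ J)\|\le C\tau$. This remainder contributes at most $C\tau\sqrt N$ to the commutator. ∎

We now prove (4). Fix $s\in(0,1/k)$ for which (5) holds. Choose $\varphi\in C_c^\infty((\frac12,2))$ with $\sum_{l\in\mathbb Z}\varphi(2^{-l}r)=1$ for $r>0$. Then $\theta(r)=\sum_{l\ge0}\varphi(2^{-l}r)$ vanishes for $r\le\frac12$ and equals $1$ for $r\ge1$. With $h=\tau^k$, define

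$$B_j=\operatorname{Op}\big(\theta(h|J|)\beta_j(hJ)\big)=\sum_{l\ge0}2^{ls}\operatorname{Op}_{2^{-l}h}\big(\varphi(|J|)\beta_j(J)\big).$$

The series and its adjoint converge on smooth functions. Since $s<1/k$, Lemma 2 yields

$$\|[P,B_j]\|_{\rm HS}\le C\sum_{l\ge0}2^{l(s-1/k)}\tau\sqrt{E+N}\le C\tau\sqrt{E+N}.$$

The operator $[P,D_j]$ is off-diagonal with respect to $P$. So only the off-diagonal blocks of $B_j$ contribute to $\operatorname{tr}P[D_j,B_j]=\operatorname{tr}([P,D_j]B_j)$. Hence

$$\sum_j|\operatorname{tr}P[D_j,B_j]|\le\sum_j\|[P,D_j]\|_{\rm HS}\|[P,B_j]\|_{\rm HS}\le C\tau(E+N). \tag{11}$$

For a lower bound, note that the symbols of the $B_j$ are bounded in $S^s_{1,0}$, uniformly in $h$. Up to a uniformly bounded operator of order $s-1$, the operator $\sum_j[D_j,B_j]$ has the symbol

$$b=\sum_j\tilde X_j\big(\theta(h|J|)\beta_j(hJ)\big).$$

By (5), $b\ge1$ where $h|J|\ge1$, and $b\ge-C$ elsewhere. Take a real $\gamma\in C_c^\infty(\mathbb R^d)$ equal to $1$ on the unit ball. Then $b-1+C\gamma(hJ)^2\ge0$. Applying Lemma 7(b) to each basis function $\psi_i$ and summing gives

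$$\operatorname{Re}\sum_j\operatorname{tr}P[D_j,B_j]\ge N-C\|\operatorname{Op}_h(\gamma\circ J)\|_{\rm HS}^2-C\sum_i\|\psi_i\|^2_{H^{(s-1)/2}}.$$

The second term is $O(h^{-n})$. The last sum is at most the sum of the $N$ largest eigenvalues of a fixed compact operator, so it is $o(N)$, uniformly in $\mathcal F$.

Choose $h^{-n}=\delta N$ with $\delta$ small and fixed. For large $N$, the right-hand side is then at least $N/2$. Together with (11), this gives $E+N\ge cN^{1+1/(kn)}$. Now (10) proves (4), after enlarging $C$ to cover small $N$. ∎

## Appendix C: Proof of Theorem 2

We use the following observation. Let $\mathcal E$ be an $N$-dimensional Hilbert space, and let $R:\mathcal E\to C^\infty(M;\mathbb C)$ be linear. Suppose that, for some operators $A_j$ on $\mathcal E$,

$$\|Re\|\ge c\|e\|,\qquad\|L_{X_j}R-RA_j\|_{\rm HS}\le C\sqrt N. \tag{12}$$

Then $\varepsilon(R\mathcal E)^2\le(m+1)C^2/c^2$.

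### 1) A reduced space

Let $K_x^\circ$ be the identity component of the compact group $K_x$ from Appendix A. Choose a nonzero $\xi_0\in V_x$, fixed by $K_x^\circ$ if possible. Put $\Sigma=G(K_x\xi_0)$.

Then $\pi:\Sigma\to M$ is a compact connected fiber bundle in which every $G$-orbit is dense. Consequently, every nonempty open invariant subset is all of $\Sigma$, and every invariant lower semicontinuous rank is constant. If $\xi_0$ is fixed by $K_x^\circ$, then $\pi$ is a finite covering.

Let $V'\subset V$ be the subbundle spanned by $\Sigma$. Put

$$f_Y=p_Y|_\Sigma,\qquad\mathfrak g=\{f_Y:Y\in\mathfrak Y\}.$$

By (3), $\mathfrak g$ is a nonzero quotient Lie algebra of $\mathfrak Y$.

By Lemma 4, $\ker d(J|_\Sigma)$ is $G$-invariant, so $J|_\Sigma$ has constant rank $r$. Thus $J(\Sigma)$ is a finite union of closed embedded $r$-discs. By Baire's theorem, it is locally Euclidean somewhere. Since its $G$-orbits are dense, it is locally Euclidean everywhere. Invariance of domain then shows that it is a smooth submanifold and that $\Sigma\to J(\Sigma)$ is a submersion.

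The connected components of the fibers form a finite covering $Z$ of $J(\Sigma)$. Let $\mathsf q:\Sigma\to Z$ be the projection. By Lemma 4 and (3), each $f_Y$ descends to $Z$, and each $\tilde Y$ projects to a field $\hat Y$ on $Z$. The $df_Y$ span $T^*Z$, and

$$\Pi(df_Y,df_{Y'})=\hat Yf_{Y'}=f_{[Y,Y']}$$

defines a skew form on $T^*Z$. By the Jacobi identity, $\Pi$ is invariant under every $\hat Y$. We write $\Pi(\zeta,\zeta')=\zeta'(\Pi^\sharp\zeta)$, so that $\hat Y=\Pi^\sharp df_Y$.

**Lemma 3.** *If $K_x^\circ$ fixes no nonzero vector of $V_x$, then $\dim\mathfrak g<\infty$.*

*Proof.* We show that the elements of $\mathfrak g$ satisfy an elliptic estimate.

*Step 1: common covectors of $M$ and $Z$.* Let $\mathcal D\subset T\Sigma$ be spanned by the sections of $\ker d\pi$ and $\ker d\mathsf q$ and their iterated brackets. It is invariant, hence of constant rank, and it is involutive. Let $\mathcal N$ be its annihilator.

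A covector in $\mathcal N_\sigma$ is a pullback both from $T^*_{\pi\sigma}M$ and from $T^*_{\mathsf q\sigma}Z$, and we use one symbol for all three. By involutivity, $\mathcal N$ descends to an invariant subbundle of $T^*Z$. Likewise, $\mathcal N_\sigma\subset T_x^*M$ is constant on each component of $\Sigma_x$. For $\zeta\in\mathcal N_\sigma$ and $x=\pi\sigma$,

$$\Pi(df_Y,\zeta)=\zeta(\tilde Y)=\zeta(Y(x)). \tag{13}$$

By (H), $\Pi^\sharp$ is therefore injective on $\mathcal N$.

*Step 2: $\Pi$ is nondegenerate on $\mathcal N$.* Let $z_0\in Z$ maximize $|J|$, and choose $Y$ with $f_Y=\langle J(z_0),J\rangle$. Then

$$f_Y\le f_Y(z_0)-\tfrac12|J-J(z_0)|^2.$$

So $z_0$ is a critical point of $f_Y$ with negative definite Hessian $\mathsf H$. The field $\hat Y$ vanishes at $z_0$, with linearization $\Pi^\sharp\mathsf H$.

Let $\mathcal R$ be the radical of $\Pi$ on $\mathcal N_{z_0}$. The linearization preserves $\Pi^\sharp\mathcal R$, and $\mathcal R$ annihilates this space. For $\zeta\in\mathcal R$ and $u=\Pi^\sharp\zeta$, it follows that

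$$0=\zeta(\Pi^\sharp\mathsf Hu)=-\mathsf H(u,u).$$

Thus $u=0$, and $\zeta=0$ by Step 1. Nondegeneracy is an open invariant condition, so it holds everywhere.

*Step 3: ellipticity.* Write $f_Y(\xi)=\langle\xi,S_Y(x)\rangle$, where $S_Y$ is a section of $V'^*$. Call a real first-order scalar differential operator $\mathcal P$ on sections of $V'^*$ *admissible* if, for some $\delta>0$,

$$\|\mathcal PS_Y\|_{H^{\delta-1}}\le C\|S_Y\|_{L^2}\qquad\text{for all }Y\in\mathfrak Y.$$

We claim that for all nonzero $\zeta\in T_x^*M$ and $e\in V_x'^*$, the symbol at $\zeta$ of some admissible operator does not annihilate $e$.

Choose $\xi_1\in\Sigma_x$ with $\langle\xi_1,e\rangle\ne0$. Suppose first that $\zeta\notin\mathcal N_{\xi_1}$. Then one of the brackets $T$ spanning $\mathcal D$ satisfies $\zeta(d\pi\,T(\xi_1))\ne0$. Sections of $\ker d\mathsf q$ annihilate $f_Y$, and sections of $\ker d\pi$ do not differentiate $S_Y$. Lemma 7(c) thus gives

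$$\|Tf_Y\|_{H^{\delta-1}(\Sigma)}\le C\|S_Y\|_{L^2}.$$

Integrating $Tf_Y$ over the fibers of $\pi$ against a bump function concentrated near $\xi_1$ produces the required operator.

Now suppose that $\zeta\in\mathcal N_{\xi_1}$. The barycenter of the connected set $K_x^\circ\xi_1$ is fixed by $K_x^\circ$, so it is zero. Hence this set contains a point $\xi_2$ with $\langle\xi_2,e\rangle=0$.

Extend $\xi_1,\xi_2$ to local sections of $\Sigma$. They determine the same local subbundle $\mathcal N\subset T^*M$. By Step 2, this subbundle has a section $\zeta'$, supported near $x$, with $\Pi_{\xi_1}(\zeta,\zeta')\ne0$ at $x$.

Along $\xi_l$, lift $-\Pi^\sharp\zeta'$ smoothly to a tangent vector $u_l$ of $\Sigma$. Let $\mathcal P_lS$ be the derivative of the function $\xi\mapsto\langle\xi,S\rangle$ along $u_l$. By (13),

$$\mathcal P_1S_Y=\zeta'(Y)=\mathcal P_2S_Y.$$

So $\mathcal P_1-\mathcal P_2$ is admissible. Its symbol at $(\zeta,e)$ is $\Pi_{\xi_1}(\zeta,\zeta')\langle\xi_1,e\rangle\ne0$, which proves the claim.

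By compactness, finitely many admissible operators form a system with injective symbol. Lemma 7(d) gives $\|S_Y\|_{H^\delta}\le C\|S_Y\|_{L^2}$ for some $\delta>0$. By Rellich's theorem, $\mathfrak g$ is finite-dimensional. ∎

### 2) The case $\dim\mathfrak g<\infty$

The group $G$ acts on $\mathfrak g\subset C(\Sigma)$ and preserves the supremum norm, so it preserves an inner product. Hence $\mathfrak g$ is the Lie algebra of a compact connected group $\mathsf C$.

Evaluation embeds each $V_x'$ equivariantly in $\mathfrak g^*$, and these subspaces together span $\mathfrak g^*$. The matrix entries of the orthogonal projection onto $V_x'$, as functions of $x$, span a common KIS. If one entry is nonconstant, we are done by Section III-A.

Otherwise $V_x'=\mathfrak g^*$ for all $x$. Dually, there is a surjective $\mathfrak g$-valued 1-form $\vartheta$ on $M$ with $\vartheta(Y)=f_Y$. It satisfies the Maurer–Cartan equation $d\vartheta(Y,Y')=-[\vartheta Y,\vartheta Y']$. So there is a local submersion to $\mathsf C$ that sends each $X_j$ to a left-invariant field $\bar X_j$.

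If $\dim\mathsf C=n$, then $V=T^*M$ and Proposition 1 applies. If not, write the submersion as a projection $O_1\times O_2\to O_1\subset\mathsf C$, with $\dim O_2\ge1$. Choose $\chi\in C_c^\infty(O_1)$ and finitely many $c_i\in\mathsf C$ such that the sets $c_i\{\chi\ne0\}$ cover $\mathsf C$. Choose nonzero $\chi_i\in C_c^\infty(O_2)$ with disjoint supports. For $e\in C^\infty(\mathsf C)$, put

$$(Re)(a,b)=\sum_i\chi(a)\chi_i(b)\,e(c_ia).$$

Then $\|Re\|\ge c\|e\|$. Moreover, $L_{X_j}R-RL_{\bar X_j}$ differentiates only the cutoffs, so it is bounded on $L^2$. By the Peter–Weyl theorem, the $L_{\bar X_j}$ have common invariant subspaces $\mathcal E$ of arbitrarily large finite dimension. These satisfy (12).

### 3) The case $\dim\mathfrak g=\infty$

By Lemma 3 and the choice of $\xi_0$, the map $\pi$ is a finite covering. Let $\alpha$ be the tautological 1-form on $\Sigma$. It is invariant and $\alpha(\tilde Y)=f_Y$, so $df_Y=-\iota_{\tilde Y}d\alpha$.

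The $\tilde Y$ span $T\Sigma$, and hence $\ker d\alpha=\ker d\mathsf q$. Thus $d\alpha=\mathsf q^*\omega$ for a symplectic form $\omega$ on $Z$. Write $\dim Z=2p$. We have $p\ge1$, since otherwise $\mathfrak g$ would consist of constants.

*Line bundles.* The kernel of $H^2(Z;\mathbb R)\to H^2(\Sigma;\mathbb R)$ is spanned by the Chern classes of Hermitian line bundles $\mathcal L_i$ with trivial pullbacks. Give them unitary connections, whose pullbacks are $d-i\alpha_i$ in unitary trivializations. Since $[\omega]$ lies in this kernel,

$$\alpha=\sum_ia_i\alpha_i+\mathsf q^*\gamma+\sum_la_l'\alpha_l'+d\phi.$$

Here $\gamma$ is a 1-form on $Z$, the $a_i,a_l'$ are real, and the $\alpha_l'$ are closed with periods in $2\pi\mathbb Z$.

For large $\kappa$, take $\mathcal L_\kappa=\bigotimes_i\mathcal L_i^{\lfloor\kappa a_i\rfloor}$ and add $-i\kappa\gamma$ to its connection. A gauge change on $\Sigma$ supplies the term $\sum_l\lfloor\kappa a_l'\rfloor\alpha_l'+\kappa\,d\phi$. The pulled-back connection becomes $d-i(\kappa\alpha+\alpha_\kappa'')$, with $\alpha_\kappa''$ bounded in $C^\infty$. The curvature of $\mathcal L_\kappa$ is $-i(\kappa\omega+\omega_\kappa')$, with $\omega_\kappa'$ bounded in $C^\infty$.

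A section $e$ of $\mathcal L_\kappa$ now defines a function $\tilde e$ on $\Sigma$. Put

$$(Re)(x)=\sum_{\sigma\in\Sigma_x}\tilde e(\sigma),\qquad\mathcal K_j=\nabla_{\hat X_j}+i\kappa f_{X_j}.$$

Since $\widetilde{\mathcal K_je}=\tilde X_j\tilde e-i\alpha_\kappa''(\tilde X_j)\tilde e$, both $R$ and $L_{X_j}R-R\mathcal K_j$ are bounded on $L^2$, uniformly in $\kappa$.

*Almost invariance.* Let $\mathcal E_\kappa$ be the span of the eigensections of $\Delta_\kappa=\nabla^*\nabla$ below the gap in Lemma 6. Its dimension tends to infinity. Each $\mathcal K_j$ is skew-adjoint. For a vector field $w$ on $Z$, the terms of order $\kappa$ cancel in the commutator:

$$[\mathcal K_j,\nabla_w]=\nabla_{[\hat X_j,w]}-i\omega_\kappa'(\hat X_j,w).$$

With $\|e\|_1^2=\|\nabla e\|^2+\|e\|^2$, integration by parts therefore gives

$$|\langle[\Delta_\kappa,\mathcal K_j]e,e'\rangle|\le C\|e\|_1\|e'\|_1.$$

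Let $e\in\mathcal E_\kappa$ be a unit eigensection with eigenvalue $\lambda$, and let $e'$ be the component of $\mathcal K_je$ orthogonal to $\mathcal E_\kappa$. The gap yields

$$c\|e'\|_1^2\le\langle(\Delta_\kappa-\lambda)e',e'\rangle=\langle[\Delta_\kappa,\mathcal K_j]e,e'\rangle\le C\sqrt\kappa\,\|e'\|_1.$$

Since $\|e'\|_1\ge\sqrt\kappa\,\|e'\|$, we obtain $\|e'\|\le C$. This proves the second inequality in (12), with $A_j$ the compression of $\mathcal K_j$ to $\mathcal E_\kappa$.

*Lower bound for $R$.* Let $e\in\mathcal E_\kappa$. The diagonal terms of $\|Re\|^2$ contribute at least $c\|e\|^2$. The remaining terms form the integral of $u=\tilde e(\sigma)\overline{\tilde e(\sigma')}$ over the closed manifold of pairs $\sigma\ne\sigma'$ with $\pi\sigma=\pi\sigma'$.

On this manifold, $\sigma-\sigma'$ is a nowhere vanishing 1-form. Since $\|\nabla e\|\le C\sqrt\kappa\,\|e\|$, we have

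$$\|du-i\kappa(\sigma-\sigma')u\|_{L^1}\le C\sqrt\kappa\,\|e\|^2.$$

One integration by parts shows that the integral of $u$ is $O(\kappa^{-1/2})\|e\|^2$. So (12) holds for large $\kappa$, and Theorem 2 follows. ∎

## Appendix D: Collection of Lemmas

**Lemma 4.** *Under (H), the two-point step is finite, and every $p_Y$ with $Y\in\mathfrak Y$ is a Lipschitz function of $J$. There are Lipschitz vector fields $v_j$ on $\mathbb R^d$ with $\tilde X_jJ=v_j\circ J$. The formula $g(J\xi)=J(g\xi)$ defines an action of $G$ on $J(T^*M)$ by Lipschitz maps.*

*Proof.* Near a point of $M\times M$, consider the modules generated by the fields $(Y(x),Y(y))$ with $Y\in\mathfrak Y^{(r)}$. Analytic germs form a Noetherian ring, so two consecutive modules agree on a neighborhood of that point. Bracketing with the fields $(X_j(x),X_j(y))$ shows that all later modules agree there. Compactness and a partition of unity give a finite $k$.

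Pairing the resulting identities with $(\xi,-\xi')$ yields $|p_Y(\xi)-p_Y(\xi')|\le C_Y|J\xi-J\xi'|$. By (3), $\tilde X_jJ$ is then a Lipschitz function of $J$, and we extend it to $\mathbb R^d$. The last assertion follows from uniqueness for Lipschitz differential equations. ∎

**Lemma 5.** *Let $Y_1,\dots,Y_d$ be right-nested brackets of length at most $k$. For small $\tau\ge0$ and small $|\tau v|$, $v\in\mathbb R^d$, there are maps $g_{\tau,v}\in G$ that depend smoothly on $(\tau,\tau v)$ and have total time at most $C\tau(1+|v|)$. In charts,*

$$g_{\tau,v}(x)=x+\tau^k\sum_av_aW_a(\tau,\tau v,x),$$

*where the $W_a$ are smooth and $W_a(0,0,x)=Y_a(x)$. If the $Y_a$ span $TM$ and $\tau>0$ is small, then $v\mapsto g_{\tau,v}(x)$ is a submersion on $|v|\le1$ for every $x$.*

*Proof.* For a bracket $Y_a$ of length $\ell$, form the corresponding iterated group commutator of flows, with times $t_1,\dots,t_\ell$. It is the identity whenever some $t_i=0$, and its mixed derivative at $t=0$ is $Y_a$. By Hadamard's lemma, it has the form $x+t_1\cdots t_\ell\,W(t,x)$, with $W$ smooth and $W(0,x)=Y_a(x)$.

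Set $t_1=\tau^{k-\ell+1}v_a$ and $t_2=\dots=t_\ell=\tau$, and compose over $a$. For $|v|\le1$, we get $\partial_{v_a}g_{\tau,v}=\tau^k(Y_a+O(\tau))$. ∎

The next lemma is known for powers of a fixed line bundle [14]. We include the localization argument because $[\omega]$ need not be rational.

**Lemma 6.** *Let $(Z,\omega)$ be a closed symplectic manifold of dimension $2p\ge2$, with a compatible metric. Let $\mathcal L_\kappa$ be Hermitian line bundles with unitary connections of curvature $-i(\kappa\omega+\omega_\kappa')$, where $\omega_\kappa'$ is bounded in $C^\infty$. For large $\kappa$, the operator $\nabla^*\nabla$ has no eigenvalue in $[(p+\frac12)\kappa,(p+\frac32)\kappa]$. The number of eigenvalues below this interval tends to infinity.*

*Proof.* On a ball of radius $r=\kappa^{-1/3}$, use normal coordinates and the radial gauge. The connection differs from the constant-field connection on $\mathbb R^{2p}$ by $O(\kappa r^2)=o(\sqrt\kappa)$, and the metric differs from the flat one by $o(1)$.

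Put $\|e\|_*^2=\kappa^{-1}\|\nabla e\|^2+\|e\|^2$. On the ball, the inner product and the form $\kappa^{-1}\langle\nabla e,\nabla e'\rangle$ differ from their constant-field versions by $o(1)\|e\|_*\|e'\|_*$. The normalized constant-field operator has spectrum $\{p,p+2,\dots\}$.

Take a partition $\sum\chi_i^2=1$ subordinate to such balls, with bounded overlap and $|d\chi_i|=O(1/r)=o(\sqrt\kappa)$. Let $e$ be an eigensection with eigenvalue $\lambda\kappa$, where $\lambda\le p+2$. For some $i$ with $\chi_ie\ne0$, the norm $\|e\|_*$ taken over the $i$th ball is at most $C\|\chi_ie\|$. Then $\chi_ie$ solves the constant-field eigenvalue equation up to an error $o(1)\|\chi_ie\|$ in the dual norm. So $\lambda$ is within $o(1)$ of $\{p,p+2,\dots\}$.

Conversely, constant-field ground states cut off in disjoint balls have normalized Rayleigh quotient $p+o(1)$. The min–max principle gives the last assertion. ∎

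**Lemma 7 (quoted results).** *All manifolds below are closed.*

- (a) *For the fibers of a compact subanalytic set, the dimension, the $C^1$-regular locus and the tangent planes depend subanalytically on the parameters. The fibers of dimension $q$ have uniformly bounded Hausdorff measure $\mathcal H^q$* [17], [18].
- (b) *If $a\ge0$ ranges over a bounded subset of $S^s_{1,0}$, then $\operatorname{Re}\langle\operatorname{Op}(a)f,f\rangle\ge-C\|f\|^2_{H^{(s-1)/2}}$* (the sharp Gårding inequality [19, §18.1]).
- (c) *If $T$ is an iterated bracket of smooth real vector fields $T_1,\dots,T_r$, then $\|Tf\|_{H^{\delta-1}}\le C(\|f\|_{L^2}+\sum_i\|T_if\|_{L^2})$ for some $\delta>0$* (Kohn's commutator estimate [20]).
- (d) *If a first-order system $\mathcal P$ has injective principal symbol, then $\|S\|_{H^\delta}\le C(\|\mathcal PS\|_{H^{\delta-1}}+\|S\|_{L^2})$* [19, §19.5].
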